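\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\turn}{\mathrm{turn}}
\newcommand{\tX}{\mathsf{X}}
\newcommand{\tG}{\mathsf{G}\,}
\newcommand{\tU}{\mathbin{\mathsf{U}}}
\newcommand{\alive}{\mathit{alive}}
\newcommand{\obey}{\mathit{obey}}

\title{Dynamic Epistemic Logic Games with Public Actions\\ as LTL Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
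Dynamic Epistemic Logic (DEL) gives succinct descriptions of infinite
games with imperfect information. Maubert, Murano, Pinchinat,
Schwarzentruber and Stranieri proved that, when all actions are public,
distributed strategy synthesis for goals in the epistemic temporal logic
LTLK is 2EXPTIME-complete. Their proof takes a quotient of the arena and
then calls a model checker for a strategic logic with knowledge and
imperfect information.

We give a short proof of this theorem whose only external ingredient is
the complexity of ordinary two-player LTL games. The idea is to run the
game in all initial worlds at once, with one copy of the goal per world.
The proof also shows that, for public actions and a fixed goal,
exponential time suffices.
\end{abstract}

\section{Introduction}

In distributed strategy synthesis, a team of agents must enforce a goal
against an adversary, each member acting on her own observations only.
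DEL games~\cite{MPS19} describe such problems by an initial epistemic
model and a finite list of actions. Synthesis is undecidable for these
games in general. The central result of Maubert, Murano, Pinchinat,
Schwarzentruber and Stranieri~\cite[Theorem~19]{MMPSS20} is that it is
2EXPTIME-complete for public actions and LTLK goals. Here any set of
worlds may be initial, agents have synchronous perfect recall, and
knowledge is evaluated independently of the strategies in use.

The original upper bound has several layers. The infinite arena is first
folded, by identifying isomorphic epistemic models, into a finite arena
that still has imperfect information. The problem is then expressed in
the logic $\mathrm{ATL}^*_K$ and passed to the model-checking procedure
of Belardinelli, Lomuscio, Murano and Rubin~\cite{BLMR17}. It is this
procedure that deals with knowledge and with uniformity of strategies.
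It must moreover be adapted to arbitrary sets of initial positions, and
its cost in the arena must be separated from its cost in the formula.

We replace these layers by a direct reduction to LTL games with perfect
information. Two players, Eve and Adam, build a sequence of actions
without ever choosing an initial world. In each round Eve says what the
team would do in each world, and Adam plays any action he likes. Eve's
goal is
\[
  \bigwedge_{w\text{ initial}} \bigl(\tG\obey_w \rightarrow \varphi^w\bigr),
\]
which reads: if the sequence, started in $w$, is a play that obeys Eve's
instructions, then this play satisfies $\varphi$. Knowledge operators
are removed beforehand with an LTL formula of the same shape. No
quotient, isomorphism test, strategic logic or result on imperfect
information is needed. We rely only on the complexity of LTL games,
which the problem already contains when there is a single world.
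Table~\ref{tab} lists what we prove. The results of~\cite{MMPSS20} on
propositional actions and on public announcements are not treated here.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Actions} & \textbf{Goal} & \textbf{Complexity}\\ \hline
public & LTLK formula in the input & 2EXPTIME-complete (Th.~\ref{thm:main}, new proof)\\ \hline
public & fixed LTLK formula & in EXPTIME (Cor.~\ref{cor:fixed})\\ \hline
\end{tabular}
\caption{Results proved in this paper.}\label{tab}
\end{table}

\medskip\noindent\textbf{Related work.}
The closest work is~\cite{MMPSS20}. Its extension to concurrent
games~\cite{MPSS20} also goes through a finite arena and
$\mathrm{ATL}^*_K$. The observation that public actions generate only
exponentially many models comes from~\cite{MPS19,MMPSS20}, and
Lemma~\ref{lem:snap} reproves the elementary form of it that we need.
Describing a history by an initial state and a public sequence is the
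basis of the decidability results of van der Meyden and
Wilke~\cite{MW05} and of~\cite{BLMR17}. Eve is a coordinator in the
sense of Nayyar, Mahajan and Teneketzis~\cite{NMT13}. Berwanger, Kaiser
and Puchala~\cite{BKP11} give a related perfect-information
construction for games on graphs, with an abstraction that is sound for
observable winning conditions. LTLK goals need not be observable, which
is why we keep one copy of the goal per world. Replacing subformulas by
fresh atoms, innermost first, is the method of Emerson and
Lei~\cite{EL87}; see~\cite{Mau14} for its use with knowledge operators.
Our contribution is to combine these ideas into a proof that needs
nothing beyond LTL.

\medskip\noindent\textbf{Plan.}
Sections~\ref{sec:prelim} and~\ref{sec:del} fix the definitions and
state the classical theorem that we use. The whole proof is in
Section~\ref{sec:public}, and Section~\ref{sec:concl} concludes.

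\section{Preliminaries}\label{sec:prelim}

Agents form a finite set $\Agt$, split into a team $\Agt_\exists$ and
its opponents $\Agt_\forall$. For an infinite word
$\rho=\rho_0\rho_1\dots$, we write $\rho_{<i}$ for its prefix of
length~$i$.

\subsection{Logics}

Formulas of LTLK are built from atoms $p$ and agents $a$ by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \tX\varphi
\mid \varphi\tU\varphi \mid K_a\varphi .
\]
The other connectives and $\mathsf{G}$ (``always'') are the usual
abbreviations, and $|\varphi|$ counts symbols. A formula is
\emph{epistemic} if it has no $\tX$ or $\mathsf{U}$. It is in
\emph{LTL} if it has no $K_a$, and is then evaluated in the usual way on
infinite sequences $\tau$ of sets of atoms. Whether $\tau,i\models\Phi$
depends only on the suffix of $\tau$ from $i$ on, and $\tau\models\Phi$
means $\tau,0\models\Phi$.

\subsection{Games with perfect information}

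\begin{definition}
A \emph{two-player arena} $H$ consists of a finite set $S$ of states, an
initial state $s_0$, a finite non-empty set $A$ of actions, a total
transition function $(s,\alpha)\mapsto s\cdot\alpha$, a finite non-empty
set $R_s$ of moves for each state $s$, and a set of atoms
$L(s,r,\alpha)$ for each $s\in S$, $r\in R_s$ and $\alpha\in A$.
\end{definition}

In state $s$, Eve picks $r\in R_s$, then Adam picks $\alpha\in A$. This
round emits $L(s,r,\alpha)$ and leads to $s\cdot\alpha$. We extend the
transition function to words. Since Eve can recompute her earlier moves
from Adam's, a \emph{strategy} for her is a map $f$ on $A^*$ with
$f(x)\in R_{s_0\cdot x}$. The \emph{trace} of $f$ against
$\rho\in A^\omega$ is the sequence whose $i$-th letter is
$L(s_0\cdot\rho_{<i},f(\rho_{<i}),\rho_i)$. For $\Phi$ in LTL, Eve
\emph{wins} $(H,\Phi)$ if she has a strategy all of whose traces
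satisfy~$\Phi$.

In \emph{LTL synthesis} one is given an LTL formula $\theta$ over
$p_0,\dots,p_{k-1}$ and an index $0<j<k$. In each round the environment
assigns $p_0,\dots,p_{j-1}$, and then the system, which sees all earlier
choices, assigns $p_j,\dots,p_{k-1}$. The question is whether the system
can enforce $\theta$.

\begin{theorem}[\cite{PR89,Ros92}; see also~\cite{AHK02}]\label{thm:ltl}
Whether Eve wins $(H,\Phi)$ is decidable in time $N^{2^{O(|\Phi|)}}$,
where $N\ge2$ is the size of $H$. LTL synthesis is 2EXPTIME-hard.
\end{theorem}

When every $R_s$ is a singleton, the first statement is about LTL model
checking: it decides whether all paths from $s_0$ satisfy $\Phi$.

\section{DEL games}\label{sec:del}

We use the definitions of~\cite{MMPSS20}, written out for public
actions.

\subsection{Models and public actions}

An \emph{epistemic model} $\M=(W,(\approx_a)_{a\in\Agt},\lambda)$ has a
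finite set $W$ of worlds, an equivalence relation $\approx_a$ on $W$ for
each agent, and a finite set $\lambda(w)$ of true atoms for each world.
Epistemic formulas are evaluated at worlds, with $\M,w\models K_a\psi$
if $\M,u\models\psi$ for all $u\approx_a w$.

An \emph{action model} $\A$ has a finite non-empty set $A$ of actions.
Each action $\alpha$ has an epistemic precondition $\pre(\alpha)$, and a
propositional postcondition $\post(\alpha,p)$ for each atom $p$. It is
\emph{available} where its precondition holds. All our actions are
\emph{public}: every agent distinguishes any two of them. The
\emph{product} $\M\otimes\A$~\cite{BMS98} is then the following model.
Its worlds are the pairs $w\alpha$ with $\M,w\models\pre(\alpha)$. The
atom $p$ holds at $w\alpha$ iff $\M,w\models\post(\alpha,p)$. Finally,
$w\alpha\approx_a u\beta$ iff $w\approx_a u$ and $\alpha=\beta$.

\subsection{The synthesis problem}

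A \emph{DEL game} is a tuple $(\M,\A,I,\varphi)$, where $I\subseteq W$
is the set of initial worlds and $\varphi$ is an LTLK formula. Its
\emph{positions} are the worlds of $\M$, $\M\otimes\A$,
$\M\otimes\A\otimes\A$, and so on. They have the form $wx$ with $w\in W$
and $x\in A^*$, and if $wx\alpha$ is a position then so is $wx$. By the
definition of the product, positions satisfy
\begin{equation}\label{eq:public}
  wx\approx_a uy \quad\text{iff}\quad w\approx_a u \text{ and } x=y .
\end{equation}
A position records its whole history, and \eqref{eq:public} is also the
synchronous perfect-recall relation on these histories. We therefore
identify the two notions.

A variable $\turn$, encoded by atoms, names the agent who \emph{owns} a
position. For public actions, the standing hypotheses of~\cite{MMPSS20}
are the following.
\begin{itemize}
\item[(A1)] All worlds of $\M$ have the same owner, and the owner after
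  an action is determined by that action.
\item[(A2)] Every position has an available action. Two positions that
  their owner cannot distinguish have the same available actions.
\end{itemize}

A \emph{play} is a word $w\rho$, with $w\in W$ and $\rho\in A^\omega$,
such that every $w\rho_{<i}$ is a position. At time $i$ of this play,
atoms are read at $w\rho_{<i}$, Boolean and temporal operators are as in
LTL, and
\[
 w\rho,i\models K_a\psi \quad\text{iff}\quad
 u\rho',i\models\psi \text{ for every play } u\rho' \text{ with }
 u\rho'_{<i}\approx_a w\rho_{<i}.
\]
The plays $u\rho'$ need not start in $I$ or follow any strategy.

A \emph{distributed strategy} $\sigma$ assigns an available action to
each position owned by a member of $\Agt_\exists$. It must be
\emph{uniform}: positions that their owner cannot distinguish get the
same action. A play $w\rho$ \emph{follows} $\sigma$ if
$\rho_i=\sigma(w\rho_{<i})$ whenever the right-hand side is defined.

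\begin{definition}
The team \emph{wins} $(\M,\A,I,\varphi)$ if it has a distributed
strategy $\sigma$ such that $w\rho,0\models\varphi$ for every play
$w\rho$ that follows $\sigma$ and has $w\in I$. \emph{Distributed
strategy synthesis} is the problem of deciding whether the team wins a
given DEL game.
\end{definition}

\section{DEL games with public actions}\label{sec:public}

Fix a DEL game $(\M,\A,I,\varphi)$ with public actions. Let $n$ be its
size and $P$ the set of atoms that occur in it; other atoms play no role
and are ignored. We build a two-player arena in three steps: its states,
its labels, and Eve's moves.

\subsection{States}

For $x\in A^*$, the \emph{snapshot} $\M_x$ is the following, possibly
empty, epistemic model. Its worlds are those $w\in W$ for which $wx$ is
a position, its relations are the restrictions of those of $\M$, and $w$
carries the valuation of $wx$. Thus worlds keep their original names.
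Let $S=\{\M_x\mid x\in A^*\}$. We write $w\in s$ when $w$ is a world of
$s\in S$. Let $s\cdot\alpha$ be obtained from $s$ by keeping the worlds
$w$ with $s,w\models\pre(\alpha)$ and giving each of them the valuation
$\{p\in P\mid s,w\models\post(\alpha,p)\}$.

\begin{lemma}\label{lem:snap}
A position $wx$ satisfies the same epistemic formulas as $(\M_x,w)$, and
$\M_{x\alpha}=\M_x\cdot\alpha$. The set $S$ and its transitions are
computable in time $2^{O(n^2)}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:public}, $w\mapsto wx$ is an isomorphism from $\M_x$ onto a
set of positions closed under every $\approx_a$. This gives the first
claim, and the second follows from the definition of the product. A
snapshot is determined by a partial map from $W$ to $2^P$, so
$|S|\le(2^{|P|}+1)^{|W|}$. We compute $S$ by a graph search from
$\M_\varepsilon=\M$, in which each transition takes polynomial time.
\end{proof}

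\subsection{Knowledge}

Call a subformula of $\varphi$ \emph{basic} if it is an atom or has the
form $K_a\psi$. For each $w\in W$, take a fresh atom $\alive_w$, and a
fresh atom $\eta^w$ for each basic subformula $\eta$. For any subformula
$\psi$ of $\varphi$, let $\psi^w$ be the result of replacing each
maximal basic subformula $\eta$ of $\psi$ by $\eta^w$. This is an LTL
formula of size at most $|\psi|$.

We label each $s\in S$ with a set $\ell(s)$ of these atoms. Write
$\ell(s,\rho)$ for the sequence whose $i$-th letter is
$\ell(s\cdot\rho_{<i})$. Put $\alive_w$ in $\ell(s)$ iff $w\in s$, and
put $p^w$ in $\ell(s)$ iff $w\in s$ and $s,w\models p$. Then treat the
knowledge subformulas, innermost first, by setting
\begin{equation}\label{eq:know}
 (K_a\psi)^w\in\ell(s) \quad\text{iff}\quad
 \ell(s,\rho)\models\bigwedge_{u\approx_a w}
   \bigl(\tG\alive_u\rightarrow\psi^u\bigr)
 \ \text{ for all }\rho\in A^\omega ,
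\end{equation}
where $u$ ranges over $W$. The right-hand side mentions only atoms
already treated, and it is an instance of LTL model checking on $S$.

\begin{lemma}\label{lem:know}
For every subformula $\psi$ of $\varphi$, every play $w\rho$ and every
$i\ge0$,
\[
 w\rho,i\models\psi \quad\text{iff}\quad \ell(\M,\rho),i\models\psi^w .
\]
\end{lemma}

\begin{proof}
We use induction on the subformula. Let $x=\rho_{<i}$, so that the
$i$-th letter of $\ell(\M,\rho)$ is $\ell(\M_x)$. Atoms are handled by
the definition of $\M_x$. The cases of $\neg$, $\vee$, $\tX$ and
$\mathsf{U}$ hold because $\psi\mapsto\psi^w$ commutes with these
operators.

Consider $K_a\psi$, and let $u\in W$ and $\rho'\in A^\omega$. The
sequence $\ell(\M_x,\rho')$ satisfies $\tG\alive_u$ iff $ux\rho'$ is a
play. It is also the suffix of $\ell(\M,x\rho')$ from $i$ on. So when
$ux\rho'$ is a play, the induction hypothesis says that
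$\ell(\M_x,\rho')\models\psi^u$ iff $ux\rho',i\models\psi$.
By~\eqref{eq:know}, $(K_a\psi)^w\in\ell(\M_x)$ therefore means that
$\psi$ holds at time $i$ on all plays $ux\rho'$ with $u\approx_a w$.
By~\eqref{eq:public}, this is the definition of
$w\rho,i\models K_a\psi$.
\end{proof}

\subsection{Strategies}

By (A1), all worlds of a snapshot $s$ have the same owner. If $s$ is
non-empty and its owner $a$ is in $\Agt_\exists$, a \emph{rule} for $s$
is a map $r$ that assigns an available action to each $w\in s$ and is
constant on the $\approx_a$-classes of $s$. Such a map exists by (A2)
and Lemma~\ref{lem:snap}. For any other snapshot, the only rule is the
empty map.

Let $H$ be the two-player arena with states $S$, initial state $\M$,
actions $A$ and transitions $s\cdot\alpha$, in which $R_s$ is the set of
rules for $s$. With one more fresh atom $\obey_w$ for each $w\in W$, its
labels and Eve's goal are
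\begin{align}
 L(s,r,\alpha)&=\ell(s)\cup\{\obey_w\mid w\in s,\text{ and }r(w)
   \text{ is undefined or equal to }\alpha\},\notag\\
 \Phi&=\bigwedge_{w\in I}\bigl(\tG\obey_w\rightarrow\varphi^w\bigr).
 \label{eq:goal}
\end{align}

\begin{proposition}\label{prop:game}
The team wins $(\M,\A,I,\varphi)$ if and only if Eve wins $(H,\Phi)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:public}, uniformity only compares positions with the same
action sequence. Choosing a distributed strategy thus amounts to
choosing a rule for $\M_x$ independently for each $x\in A^*$. In other
words, the equation
\[
  \sigma(wx)=f(x)(w)
\]
defines a bijection between distributed strategies $\sigma$ and
strategies $f$ of Eve.

Let $\sigma$ and $f$ correspond, let $w\in I$ and $\rho\in A^\omega$,
and let $\tau$ be the trace of $f$ against $\rho$. By the definition of
$L$, we have $\tau\models\tG\obey_w$ iff $w\rho$ is a play that follows
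$\sigma$. In that case $\tau\models\varphi^w$ iff
$w\rho,0\models\varphi$, by Lemma~\ref{lem:know}, since $\tau$ and
$\ell(\M,\rho)$ agree on the atoms of $\varphi^w$. Quantifying over $w$
and $\rho$ shows that $f$ is winning iff $\sigma$ is.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:main}
Distributed strategy synthesis is 2EXPTIME-complete for DEL games with
public actions and LTLK goals. Hardness holds already with one world,
one agent on each side, and LTL goals.
\end{theorem}

\begin{proof}
\emph{Upper bound.} There are $2^{O(n^2)}$ snapshots, each with at most
$|A|^{|W|}$ rules, so $H$ has size $2^{O(n^2)}$. The formulas
in~\eqref{eq:know} and~\eqref{eq:goal} have size $O(n^2)$. We apply
Theorem~\ref{thm:ltl} at most $|\varphi|\,|W|\,|S|$ times to compute
$\ell$, and once more to solve $(H,\Phi)$. This takes time
$2^{2^{O(n^2)}}$, and gives the answer by Proposition~\ref{prop:game}.

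\emph{Lower bound.} As indicated in~\cite{MMPSS20}, we reduce from LTL
synthesis. Atoms are assigned one at a time, to keep the number of
actions small. Given $\theta$, $j$ and $k$, let an opponent control
$p_0,\dots,p_{j-1}$ and a team member control $p_j,\dots,p_{k-1}$. Add
clock atoms $c_0,\dots,c_{k-1}$, and read indices modulo $k$. There is a
single world, which is initial and owned by the opponent, and in which
$c_0$ is the only true clock atom. For each $i<k$ and each truth value
$v$ there is a public action with precondition $c_i$. It sets $p_i$ to
$v$, $c_i$ to false and $c_{i+1}$ to true, gives the turn to the
controller of $p_{i+1}$, and changes nothing else.

By~\eqref{eq:public} all positions are distinguishable, so (A1) and (A2)
hold and uniformity is no constraint. A block of $k$ actions is one
round of the synthesis game, and the team has exactly the choices and
the information of the system. The clock $c_0$ holds exactly at the
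multiples of $k$, and the values chosen in round $m\ge0$ are those at
time $k(m+1)$. Let $\psi\mapsto\psi^\circ$ fix atoms, commute with
Boolean operators, and satisfy
\[
 (\tX\psi)^\circ=\tX^k\psi^\circ,\qquad
 (\psi\tU\chi)^\circ=(c_0\rightarrow\psi^\circ)\tU(c_0\wedge\chi^\circ).
\]
By induction on $\psi$, it holds at round $m$ iff $\psi^\circ$ holds at
time $k(m+1)$. Hence the system can enforce $\theta$ iff the team wins
for the goal $\tX^k\theta^\circ$. The reduction takes polynomial time.
\end{proof}

The bound given in~\cite{MMPSS20} is doubly exponential in the models as
well as in the goal. The shape of our formulas yields a better one.

\begin{corollary}\label{cor:fixed}
A DEL game of size $n$ with public actions and LTLK goal $\varphi$ can
be solved in time $2^{n^3\cdot2^{O(|\varphi|)}}$. For each fixed
$\varphi$, the problem is thus in EXPTIME.
\end{corollary}

\begin{proof}
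We run the standard algorithm for LTL games, translating the conjuncts
separately. Each formula in~\eqref{eq:know} and~\eqref{eq:goal} has at
most $n$ conjuncts, of size $O(|\varphi|)$. The negation of a conjunct
has a nondeterministic B\"uchi automaton with $2^{O(|\varphi|)}$
states~\cite{VW94}, whose alphabet we restrict to the labels of the
arena. The disjoint union of these automata has at most
$q=n\,2^{O(|\varphi|)}$ states and accepts the traces that Eve must
avoid. It is equivalent to a deterministic parity automaton with
$2^{O(q\log q)}$ states and $O(q)$ priorities~\cite{Pit07}. The product
with the arena is a parity game of size $2^{O(n^2+q\log q)}$. Parity
games of size $N$ with $d$ priorities are solvable in time
$N^{O(d)}$~\cite{Jur00}. Each of the $2^{O(n^2)}$ calls therefore takes
time $2^{O(qn^2+q^2\log q)}$, and the bound follows.
\end{proof}

\begin{remark}
The guards $\alive_u$ and $\obey_u$ have different jobs. Suppose that a
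rule prescribes $\alpha$ in $w$ and $\beta\ne\alpha$ in $u$, that both
actions have precondition $\top$, and that Adam plays $\alpha$. Then
$\obey_u$ fails, and Eve has no further obligation for $u$. But
$\alive_u$ still holds, and an agent who confused $u$ with $w$ still
does. This is how the reduction keeps knowledge independent of the
strategy.
\end{remark}

\begin{remark}
We did not need a finite imperfect-information arena that unfolds to the
DEL game, as in~\cite[Proposition~17]{MMPSS20}, but
Lemma~\ref{lem:snap} gives one of exponential size. Take the triples
$(w,s,\beta)$ with $s\in S$, $w\in s$ and
$\beta\in A\cup\{\varepsilon\}$, carrying the valuation of $w$ in $s$.
An action $\alpha$ available at $(s,w)$ leads to
$(w,s\cdot\alpha,\alpha)$. Agent $a$ confuses $(w,s,\beta)$ exactly with
the triples $(u,s,\beta)$ such that $u\approx_a w$. Since the third
component records the last action, histories that start in a triple
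$(w,\M,\varepsilon)$ correspond bijectively to positions $wx$, and
perfect recall on them is~\eqref{eq:public}.
\end{remark}

\section{Conclusion}\label{sec:concl}

When actions are public, the only hidden information in a DEL game is
the name of the initial world. Keeping these names turns both knowledge
and the requirement to win from every initial world into short
conjunctions of LTL formulas. It also turns uniformity into a condition
on a single move. The 2EXPTIME-completeness theorem of~\cite{MMPSS20}
then follows from the classical result on LTL games, and the second
exponential is due to the goal alone.

\end{document}
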